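# Sharp Bounds on the Smallest Eigenvalue of Batch-Normalized ReLU Networks of Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch normalization is believed to keep the representations of a deep random network from collapsing onto a low-dimensional subspace. Published proofs treat linear networks or rest on unverified assumptions about the dynamics. We determine, up to absolute constants, the smallest eigenvalue of the centered Gram matrix of $N$ samples in a deep batch-normalized ReLU network with Gaussian weights. After a short transient, it has the order of the squared average norm of the centered samples, and hence the order of the median eigenvalue. Width $O(N)$ suffices, and at this width the depth may be exponential in $N$. Both scalings are optimal. It follows that the condition number is $O(N^2)$. We show that infinitely wide networks attain this order at all large depths, on inputs whose own condition number is bounded.

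## 1 Introduction

Let the rows of $F_0\in\mathbb R^{N\times d}$ be a batch of $N$ inputs. A batch-normalized ReLU network [4] computes the feature matrices
$$F_l=\sigma\big(\mathrm{BN}(F_{l-1}W_l)\big)\in\mathbb R^{N\times n_l},\qquad l\ge1, \tag{1}$$
where $\sigma(x)=\max(x,0)$. The map $\mathrm{BN}$ replaces each column $z$ by $\sqrt N\,Pz/\|Pz\|$, with $P=I-\mathbf 1\mathbf 1^T/N$. We study the centered Gram matrix
$$G_l=\frac{PF_lF_l^TP}{\operatorname{tr}(PF_lF_l^TP)} \tag{2}$$
at Gaussian initialization. Its eigenvalues on $\mathbf 1^\perp$ are $\lambda_1\ge\dots\ge\lambda_{N-1}=\lambda_{\min}$. The smallest one measures how well layer $l$ tells the samples apart. For instance, any labels $Y\in\mathbb R^N$ are fitted by an affine readout whose weights have squared norm at most $\|Y\|^2/(\lambda_{\min}\|PF_l\|_F^2)$. The degeneration of this spectrum with depth is known as rank collapse.

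Daneshmand et al. [2] proposed that batch normalization helps training because it prevents rank collapse. They proved a rank bound for linear networks and gave experimental evidence for ReLU. The orthogonalization theorem of [1] also concerns linear networks, and it takes a depth-independent lower bound on $\lambda_{\min}$ as a hypothesis. For ReLU at infinite width, Yang et al. [14] found a well-conditioned, locally stable fixed point and assumed convergence to it. The finite-width analysis of [5] assumes geometric ergodicity and needs width at least of order $N^2$. These works leave open how large $\lambda_{\min}(G_l)$ is in a deep ReLU network, and how wide the layers must be to sustain it.

**Main contributions.** We answer both questions for large batches. Let $\bar s_l=\frac1N\sum_i\sqrt{(G_l)_{ii}}$ be the average norm of the centered samples. If all widths are at least $CN$ and $l\ge C\log(1/\lambda_{\min}(G_0))$, then with high probability
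$$c\,\bar s_l^{\,2}\;\le\;\lambda_k(G_l)\;\le\;(N/k)^2\,\bar s_l^{\,2}\qquad\text{for all }k\le N-1. \tag{3}$$
This is Theorem 4.1. The constants are absolute, and both $l$ and $1/\lambda_{\min}(G_0)$ may be as large as $e^{cN}$. In particular, the lower 99% of the spectrum lies within a constant factor of $\lambda_{\min}$. Corollary 4.2 covers low-dimensional inputs, for which $G_0$ is singular.

Since $\bar s_l\ge1/N$, (3) gives
$$\lambda_1(G_l)/\lambda_{\min}(G_l)=O(N^2). \tag{4}$$
Theorem 3.1 shows that the exponent 2 cannot be lowered.

The proof compares two growth rates.

- A layer multiplies the variance of a small independent component of a sample by almost $g$, where the gain $g$ depends on the batch. Mean subtraction can spoil this in a few directions. A Hadamard square restores those directions (Section 6).
- The same layer multiplies the squared mean distance between samples by at most $(1-c)g$ (Section 5).

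Small eigenvalues therefore catch up with the mean distance at a geometric rate. The gap between the rates is an absolute constant, so it absorbs the sampling error of a layer of width $CN$. No fixed point has to be identified.

## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$, $\log_+x=(\log x)_+$, and $\circ$ for the Hadamard product. The letters $C,c$ denote positive absolute constants that may change from line to line. Throughout, $N$ exceeds a sufficiently large absolute constant.

Let $A\succeq0$ satisfy $A\mathbf 1=0$. Its eigenvalues $\lambda_k(A)$ and determinant $\det_\perp A$ are taken on $\mathbf 1^\perp$. Define
$$s_i=\sqrt{A_{ii}},\quad \bar s=\frac1N\sum_is_i,\quad \rho_{ij}=\frac{A_{ij}}{s_is_j},\quad d_{ij}^2=A_{ii}+A_{jj}-2A_{ij},\quad D=\frac1{N^2}\sum_{i,j}d_{ij}.$$
As $A$ is the Gram matrix of points with mean zero, $\bar s\le D\le2\bar s$. If $\operatorname{tr}A=1$, then $1/N\le\bar s\le N^{-1/2}$. Since $(A^{1/2})_{ii}\le s_i$,
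$$k\sqrt{\lambda_k}\le\operatorname{tr}A^{1/2}\le N\bar s.$$
This proves the upper bound in (3) deterministically.

**Weight distribution.** The $W_l$ are independent, with i.i.d. centered Gaussian entries of any positive variance. The inputs are deterministic and not all equal. Given $G=G_{l-1}$, put
$$h\sim\mathcal N(0,G),\qquad u=h/\|h\|,\qquad y=P\sigma(u).$$
Let $\hat{\mathbb E}$ and $\hat{\mathbb P}$ denote empirical averages over $n_l$ independent copies of $h$, one per neuron. Then $G_l$ is the matrix $G^+$ defined by
$$\hat G=\hat{\mathbb E}[yy^T],\qquad G^+=\hat G/\operatorname{tr}\hat G.$$
We also write $\bar G=\mathbb E[yy^T]$. As $\|y\|\le1$, we have $G^+\succeq\hat G$. We allow $n_l=\infty$, which means $\hat{\mathbb E}=\mathbb E$ and gives the mean-field recursion of [14]. Quantities without an argument refer to $G$, and those with a superscript $+$ refer to $G^+$.

**Laplace transform.** Following [14, Theorem 3.2], we use $\|h\|^{-2}=\int_0^\infty e^{-t\|h\|^2}dt$. Set
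$$f(t)=\det(I+2tG)^{-1/2},\qquad\Gamma_t=G(I+2tG)^{-1},$$
and let $\mathbb E_t$ be the expectation under $h\sim\mathcal N(0,\Gamma_t)$. Then $\mathbb E[e^{-t\|h\|^2}\phi(h)]=f(t)\,\mathbb E_t\phi(h)$, so
$$\bar G=\int_0^\infty f(t)\,P\,\mathbb E_t[\sigma(h)\sigma(h)^T]\,P\,dt. \tag{5}$$
The *gain* is $g=\frac12\int_0^\infty f(t)\,dt$. We have $e^{-t}\le f(t)\le1$, so $g\ge1/2$. The matrix $\Gamma_t$ decreases in $t$, and $G/(1+2t)\preceq\Gamma_t\preceq G$.

**Hermite expansion.** For standard Gaussians $X,X'$ with correlation $\rho$, one has $\mathbb E[\sigma(X)\sigma(X')]=\sum_{r\ge0}\mu_r^2\rho^r$. Here $\mu_2^2=1/(4\pi)$, and $\mu_r^2\ge cr^{-5/2}$ for even $r\ge2$. Hadamard powers of p.s.d. matrices are p.s.d. by Schur's theorem.

**Concentration.** We use four standard facts, where $n$ is the sample size.

- (T1) Over a class of sets of VC dimension $V$, $\sup|\hat{\mathbb P}-\mathbb P|\le C\sqrt{V/n}+x$ with probability at least $1-e^{-2nx^2}$. This is [12, Theorem 8.3.23] with the bounded differences inequality.
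- (T2) For $1\le p\le2$, $\mathbb E|\hat{\mathbb E}Z-\mathbb EZ|^p\le Cn^{1-p}\,\mathbb E|Z|^p$ [13].
- (T3) A $\sqrt v$-Lipschitz function of a standard Gaussian vector has variance at most $v$ and fourth central moment at most $Cv^2$.
- (T4) Since $\|y\|\le1$, we have $\lambda_{\min}(\hat G)\ge\lambda_{\min}(\bar G)/2$ with probability at least $1-Ne^{-n\lambda_{\min}(\bar G)/8}$ [11, Theorem 1.1].

## 3 Limiting Gram Matrix with Infinitely Wide Layers

We begin with the deterministic recursion. Write $\lambda_0=\lambda_{\min}(G_0)$.

**Theorem 3.1 (Spectrum at infinite width).** *Let $n_l=\infty$ for all $l$.*

*(i) If $\lambda_0\ge e^{-cN}$, then (3) holds for every $l\ge C\log(1/\lambda_0)$.*

*(ii) There are absolute constants $k_0,\kappa$ with the following property. Let the inputs be orthogonal, with $k_0$ of norm $\kappa$ and the others of norm 1. Then for every $l\ge C\log N$,*
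$$\lambda_1(G_l)=\Theta(1),\qquad\lambda_k(G_l)=\Theta(N^{-2})\quad\text{for all }k>k_0.$$

Part (i) is the case $n=\infty$ of Theorem 4.1. For part (ii), the long inputs become positively correlated, while the short ones stay nearly uncorrelated. ReLU contracts distances less between correlated points. The two groups therefore separate in scale, until the short inputs are as small as the shift caused by mean subtraction. The proof is in Appendix A.

In (ii), the network turns the condition number $\kappa^2$ into $\Theta(N^2)$. So (4) is sharp, and the well-conditioned fixed point of [14] does not describe the worst case.

## 4 Gram Matrix with Layers of Linear Width

We now state the main result.

**Theorem 4.1 (Spectrum at linear width).** *There are absolute constants $C,c>0$ such that the following holds for $N\ge C$. Assume that $\lambda_0\ge e^{-cN}$ and that $n_j\ge n\ge CN$ for all $j$. Fix any $l\ge C\log(1/\lambda_0)$. Then*
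$$c\,\bar s_l^{\,2}\le\lambda_k(G_l)\le(N/k)^2\,\bar s_l^{\,2}\qquad\text{for all }k\in[N-1]$$
*with probability at least*
$$1-n^{-c}-l\,n^{-cN/\log N}. \tag{6}$$

The width is optimal up to the constant, since $\lambda_{\min}(G_l)=0$ when $n_l<N-1$.

The last term of (6) is at most $le^{-cN}$, and at width $n=CN$ an exponential limit on the depth is necessary. Among any three coordinates of $h$, either one vanishes or two have correlation at least $-1/2$. Some pair is therefore jointly nonpositive with probability at least $1/6$. Thus each layer maps two samples to zero with probability at least $6^{-n}$, and they then coincide forever.

When $d<N-1$, the matrix $G_0$ is singular. One somewhat wider layer removes this obstacle. The proof, in Appendix B, adapts the Hermite, Gershgorin and matrix Chernoff argument of Nguyen, Mondelli and Montúfar [9].

**Corollary 4.2 (Inputs of any dimension).** *Assume that $s_i(G_0)>0$ and $|\rho_{ij}(G_0)|\le1-\Delta$ for all $i\ne j$, where $\Delta>0$. Let*
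$$\lambda_*=c\,(\Delta/\log N)^{3/2}\min_is_i(G_0)^2.$$
*Suppose that $\lambda_*\ge e^{-cN}$, that $n_1\ge4\lambda_*^{-1}\log(N/\delta)$, and that $n_j\ge n\ge CN$ for $j\ge2$. Then (3) holds for each $l\ge C\log(1/\lambda_*)$, with the probability in (6) reduced by $\delta$.*

For centered inputs of comparable norms and constant $\Delta,\delta$, this asks for $O(N\log^{5/2}N)$ neurons in the first layer and $O(N)$ in all others.

### 4.1 Proof of Theorem 4.1

We use two properties of a layer and two of a Gram matrix. The absolute constants $C_0,\tau_0,c_1,B$ are chosen in the proofs. The absolute constant $\varepsilon>0$ is chosen after all others, except those governing the width, the size of $N$ and the failure probabilities.

- A layer is **accurate** if $|\hat{\mathbb P}(E)-\mathbb P(E)|\le\varepsilon$ for all events of the form $E=\{|\langle a,\sigma(u)\rangle|>x\}$ or $E=\{u_i\ge x,\,u_j\ge x'\}$.
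- A layer is **tame** if $\hat{\mathbb E}u_i^2\le C_0s_i^2$ for all $i$, and $D(\hat G)\le D(\bar G)+\varepsilon D$.
- $G$ is **spread** if $\operatorname{tail}(G):=\sum_{k\ge3}\lambda_k\ge\tau_0$.
- $G$ is **balanced** if it is spread, $s_i\ge c_1\bar s$ for all $i$, and $\rho_{ij}\ge c_1$ whenever $s_i,s_j\ge B\bar s$.

The next two lemmas are proved in Appendix B.

**Lemma 4.3.** *A layer of width at least $n\ge CN$ is accurate with probability at least $1-e^{-cn}$. If $G$ is spread, then $f(t)\le Ct^{-3/2}$, $g\le C$, and the layer is tame with probability at least $1-n^{-c}$.*

**Lemma 4.4.** *An accurate layer satisfies $G^+\succeq\hat G\succeq G/128$. If also $\operatorname{tail}(G)\le128\tau_0$, then $\operatorname{tail}(G^+)\ge2\operatorname{tail}(G)$. In particular, accurate layers map spread matrices to spread matrices.*

Lemma 5.1 below shows that two accurate and tame layers turn a spread matrix into a balanced one. Theorem 6.1 provides a potential $\Psi$ and absolute constants $\nu\in(0,1]$, $c_2$, $C_2$ with the following properties whenever $\lambda_{\min}>0$.

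- (P1) $c\log(D^2/\lambda_{\min})-C\le\Psi(G)\le2\log(1/\lambda_{\min})$.
- (P2) For an accurate layer, $\Psi(G^+)\le\Psi(G)+4\log N$.
- (P3) If the layer is accurate and tame, $G$ is balanced and $\Psi(G)\le c_2N$, then $\Psi(G^+)\le\max\{\Psi(G)-\nu,\,C_2\}$.

Work on the event that the first $l$ layers are accurate, which fails with probability at most $le^{-cn}$. Since $\operatorname{tail}(G_0)\ge\lambda_0$, Lemma 4.4 shows that $G_j$ is spread for all $j\ge l_0:=\lceil\log_2(1/\lambda_0)\rceil$. Put $l_1=l_0+2$ and $X_j=(\Psi(G_j)-C_2)_+$. Lemma 4.4 and (P1) give $X_{l_1}\le C\log(1/\lambda_0)$.

Call layer $j$ *wild* if $G_{j-1}$ is spread and the layer is not tame. For $j>l_1$, provided that $\Psi(G_{j-1})\le c_2N$, Lemma 5.1 and (P2)–(P3) give
$$X_j\le\Big(X_{j-1}-\nu+5\log N\cdot\mathbb 1\{\text{one of the layers }j-2,\,j-1,\,j\text{ is wild}\}\Big)_+.$$
Let $A_{j,m}$ count the wild layers among the $m+2$ layers ending at $j$. As long as the proviso holds, unrolling yields
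$$X_j\le\Big(X_{l_1}-\frac\nu2(j-l_1)\Big)_++Y_j,\qquad Y_j=\max_{m\ge0}\Big(15A_{j,m}\log N-\frac{\nu m}2\Big). \tag{7}$$

We bound $Y_j$ without conditioning on accuracy. Suppose that $Y_j>x\ge0$. Then for some integer $r>x/(15\log N)$, at least $r$ of the last $\lceil Cr\log N\rceil$ layers are wild. Given the past, a layer is wild with probability at most $n^{-c}$. A union bound gives
$$\mathbb P(Y_j>x)\le\sum_{r>x/(15\log N)}\big(Cn^{-c}\log N\big)^r\le n^{-c\max\{1,\,x/\log N\}}.$$
Hence $Y_l=0$ and $\max_{j\le l}Y_j\le c_2N/3$, except with probability $n^{-c}+ln^{-cN/\log N}$. The term $le^{-cn}$ is absorbed here because $n/\log n\ge N/\log N$.

The assumption on $\lambda_0$ ensures $X_{l_1}\le c_2N/3$, and $C_2\le c_2N/3$ for large $N$. By induction on $j$, the proviso and (7) hold up to layer $l$. For $l\ge C\log(1/\lambda_0)$ we get $X_l=0$. Now (P1) gives $\lambda_{\min}(G_l)\ge cD(G_l)^2\ge c\,\bar s_l^{\,2}$. The upper bound was proved in Section 2. $\square$

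## 5 Mean Distance between Samples

This section shows that the mean distance grows more slowly than a small perturbation does. We first record the geometry that two layers impose. The proof is in Appendix C.

**Lemma 5.1.** *There are absolute constants $c_1\in(0,1)$ and $B\ge8/c_1$ such that two consecutive accurate and tame layers map every spread matrix to a balanced one.*

**Theorem 5.2 (Contraction of the mean distance).** *There is an absolute constant $\gamma\in(0,1/10]$ such that, if $G$ is balanced and the layer is tame,*
$$D(\hat G)^2\le e^{-3\gamma}\,g\,D^2.$$

There are two sources of contraction. If ordinary samples account for most of $\bar s$, many pairs form a large angle, and ReLU brings them closer. Otherwise the long samples align with the top eigenvectors, and the rescaling shrinks them.

**Proof.** Let $J_{ij}(t)=\mathbb E_t|h_ih_j|-\mathbb E_th_ih_j\ge0$. Splitting $\sigma(x)=(x+|x|)/2$ into odd and even parts gives
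$$\mathbb E_t\big(\sigma(h_i)-\sigma(h_j)\big)^2=\tfrac12\big(d_{ij}(\Gamma_t)^2-J_{ij}(t)\big). \tag{8}$$
Put $w_{ij}(t)=d_{ij}^2-d_{ij}(\Gamma_t)^2+J_{ij}(t)\ge J_{ij}(t)$. By (5), $d_{ij}(\bar G)^2=g\,d_{ij}^2-\frac12\int fw_{ij}$. Using $\sqrt{d^2-x}\le d-x/(2d)$ and $d_{ij}\le s_i+s_j$, we obtain
$$\frac{D(\bar G)}{\sqrt g}\le D-\frac1{4gN^2}\int_0^\infty f(t)\sum_{i,j}\frac{w_{ij}(t)}{s_i+s_j}\,dt. \tag{9}$$
We claim that the sum is at least $cN^2\bar s$ for $t\in[1/2,1]$. Let $O=\{i:s_i\ge B\bar s\}$.

*Case 1: $\sum_{i\in O}s_i\le N\bar s/4$.* Since $\sum_ih_i=0$ and $\Gamma_t\succeq G/3$,
$$\sum_{i,j\notin O}J_{ij}(t)=\mathbb E_t\Big(\sum_{i\notin O}|h_i|\Big)^2-\mathbb E_t\Big(\sum_{i\in O}h_i\Big)^2\ge\Big(\frac2{3\pi}\cdot\frac9{16}-\frac1{16}\Big)N^2\bar s^2\ge\frac{N^2\bar s^2}{20}.$$
These pairs have $s_i+s_j\le2B\bar s$, and the claim follows.

*Case 2: $\sum_{i\in O}s_i>N\bar s/4$.* Here $\sum_{i\notin O}s_i^2\le3B\bar s\sum_{i\in O}s_i\le3\sum_{i\in O}s_i^2$, so $\sum_{i\in O}s_i^2\ge1/4$. As $G$ is balanced, each $i\in O$ satisfies
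$$\|Ge_i\|^2\ge\sum_{j\in O}G_{ij}^2\ge c_1^2s_i^2/4.$$
At least $N/2$ indices $j$ have $s_j\le2\bar s$. For these, $G^2\preceq G$ gives $\|Ge_j\|\le s_j\le c_1s_i/4$. Moreover, $G-\Gamma_t=2tG^2(I+2tG)^{-1}\succeq G^2/2$. Therefore
$$w_{ij}(t)\ge\tfrac12\|G(e_i-e_j)\|^2\ge c_1^2s_i^2/32.$$
Dividing by $s_i+s_j\le2s_i$ and summing over these pairs proves the claim.

Since $g\le C$, $f(t)\ge e^{-t}$ and $D\le2\bar s$, (9) yields $D(\bar G)\le(1-c)\sqrt g\,D$. Tameness completes the proof for small $\varepsilon$. $\square$

## 6 Pivots and the Smallest Eigenvalue

For $2\le k\le N$, define the *pivot*
$$p_k=\min\{a^TGa:\ a\perp\mathbf 1,\ \operatorname{supp}a\subseteq[k],\ a_k=1\}.$$
This is the squared distance from sample $k$ to the affine hull of the earlier samples. Note that $p_k\ge\lambda_{\min}$. The basis $(e_k-e_1)_{k\ge2}$ of $\mathbf 1^\perp$ has Gram determinant $N$, so
$$\prod_{k=2}^Np_k=N\det\nolimits_\perp G. \tag{10}$$

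We fix constants in the following order. Let $C_1\ge1$ bound $\log(128g)$ over spread matrices, and set
$$\zeta=\frac\gamma{144},\qquad\omega=\frac{\gamma\zeta}{4C_1},\qquad\eta=\frac{\omega\gamma}{2C_1+2}\le\frac{\gamma}{10}.$$
By Lemma 4.3, there is $T\ge1$ such that $\int_0^Tf\ge2(1-\eta)g$ for all spread $G$. Put $\theta=\eta^2c_1^2/(4+8T)$ and $\Lambda=\theta D^2$. For balanced $G$, this gives
$$\Lambda\le\eta^2(\Gamma_T)_{ii}\ \text{ for all }i,\qquad2T\Lambda\le\eta. \tag{11}$$
A further constant $\theta'\in(0,\theta]$ is chosen in Lemma 6.4. Define the scale-invariant quantities
$$\varphi_k=\log_+\frac{\theta D^2}{p_k},\qquad\psi=\log_+\frac{\theta'D^2}{\lambda_{\min}},\qquad\Psi=\frac1N\sum_{k=2}^N\varphi_k+\omega\psi.$$

**Theorem 6.1 (Drift of the potential).** *The function $\Psi$ satisfies (P1)–(P3).*

The proof uses three lemmas, proved in Appendix D. The first describes how an independent Gaussian component with covariance $M$ passes through a layer. Its error term scales with that component, so arbitrarily small components can be followed at width $CN$.

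**Lemma 6.2.** *Let $G$ be balanced and the layer accurate. Let $a\perp\mathbf 1$, $t_0\ge1$ and $0\preceq M\preceq\Gamma_{t_0}$. Let $v>0$ satisfy $(a\circ q)^TM(a\circ q)\le v$ for all $q\in[0,1]^N$. Then*
$$a^T\hat Ga\ge\int_0^{t_0}f(t)V_t\,dt-Ct_0\sqrt\varepsilon\,v,$$
*where the numbers $V_t$ satisfy both of the following bounds.*

*(i) $V_t\ge\mathbb E[(a\circ q)^TM(a\circ q)]$ for a random vector $q\in[0,1]^N$ such that $\mathbb Eq_i^2\ge(1-\eta)/2$ whenever $M_{ii}\le\eta^2(\Gamma_{t_0})_{ii}$.*

*(ii) $V_t\ge\frac1{4\pi}\,\tilde a^T(M\circ M)\tilde a$, where $\tilde a_i=a_i/\sqrt{(\Gamma_t)_{ii}}$.*

With $M$ of rank one, bound (i) shows that almost all small pivots grow.

**Lemma 6.3.** *Let $G$ be balanced with $\lambda_{\min}\ge e^{-\eta^2N/2}$, and let the layer be accurate and tame. Then $\varphi_k^+\le(\varphi_k-\gamma)_+$ for all but $\eta N$ indices $k$.*

Once most pivots are large, the smallest eigenvalue grows as well. Bound (i) handles directions of small $\ell_1$ norm, on which mean subtraction has little effect. Bound (ii) handles the others.

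**Lemma 6.4.** *Let $G$ be balanced with $\lambda_{\min}>0$, and let the layer be accurate and tame. If at most $\zeta N$ indices have $\varphi_k>\gamma$, then $\psi^+\le(\psi-\gamma)_+$.*

**Proof of Theorem 6.1.** Property (P1) follows from $\Psi\ge\omega\psi$, $p_k\ge\lambda_{\min}$ and $\theta D^2\le1$. For (P2), use $G^+\succeq G/128$ and $D^+\le2\sqrt N D$. They show that each $\varphi_k$, and also $\psi$, increases by at most $\log(512N)\le2\log N$.

For (P3), take $c_2=\omega\eta^2/4$. Then $\Psi\le c_2N$ implies $\lambda_{\min}\ge\theta'N^{-2}e^{-\eta^2N/4}\ge e^{-\eta^2N/2}$, so Lemma 6.3 applies. Since $\hat G\succeq G/128$ and $D(\hat G)^2\le gD^2$, each $\varphi_k$, and also $\psi$, increases by at most $C_1$. Let $xN$ be the number of indices with $\varphi_k>\gamma$. The first term of $\Psi$ increases by at most
$$\eta C_1-\gamma(x-\eta)\le\omega\gamma/2-\gamma x.$$
There are three cases.

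- If $x>\zeta$, then $\Psi^+-\Psi\le\omega\gamma/2-\gamma\zeta+\omega C_1\le-\omega\gamma/2$.
- If $x\le\zeta$ and $\psi>\gamma$, then Lemma 6.4 gives $\Psi^+-\Psi\le\omega\gamma/2-\omega\gamma=-\omega\gamma/2$.
- If $x\le\zeta$ and $\psi\le\gamma$, then $\psi^+=0$. Every pivot of $G^+$ is then at least $\theta'(D^+)^2$, so $\Psi^+\le\log(\theta/\theta')$.

Thus (P3) holds with $\nu=\omega\gamma/2$ and $C_2=\log(\theta/\theta')$. $\square$

## 7 Further Related Work

Yang et al. [14] computed the growth rate of gradients at the symmetric fixed point. For ReLU it tends to $\pi/(\pi-1)$ as $N\to\infty$. Theorem 5.2 is a related expansion property that holds without convergence, with growth measured against the mean distance. Meterez et al. [7] prove orthogonalization for linear networks with orthogonal weights, using a log-determinant potential. Nachum et al. [8] observed that mean subtraction and ReLU drive one sample away from the rest, and analyzed a simplified model. The example in Theorem 3.1(ii) exploits this effect with several samples.

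The use of Hadamard powers to bound the smallest singular value of feature matrices follows [9], which treats unnormalized networks of fixed depth. Passing to finite width through uniform control of small-ball probabilities is the method of Koltchinskii and Mendelson [6]. The two cases of Lemma 6.4 follow the division into compressible and incompressible vectors of Rudelson and Vershynin [10].

## 8 Conclusions and Open Problems

At linear width, batch normalization keeps the smallest eigenvalue of a deep ReLU representation within a constant factor of the median eigenvalue. The condition number is $O(N^2)$, and no smaller order holds for all admissible widths and inputs.

Our constants are large, and small batches are not covered. At finite width, the sharp bound holds for each given layer with high probability, and we do not prove it for exponentially many layers at once. It is also open whether the order $N^2$ is attained at width $O(N)$, and what the spectrum looks like when the width is smaller than the batch.

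## A Proof of Theorem 3.1(ii)

Write $k=k_0$ and $m=N-k$. Let $S$ index the long inputs and $S'$ the others. The recursion commutes with permutations, so each iterate has the form
$$G=\alpha P_S+\beta P_{S'}+\xi\,vv^T.$$
Here $P_S$ and $P_{S'}$ project onto the sum-zero vectors supported on $S$ and $S'$. The unit vector $v\perp\mathbf 1$ is constant on each block, with $v_i^2=m/(kN)$ on $S$ and $v_i^2=k/(mN)$ on $S'$.

Put $Q=\alpha/\beta$, so that $Q_0=\kappa^2$. As $\lambda_1(G_0)\le\kappa^2/(N-1)$, the matrix $G_0$ is spread for large $N$. By Lemmas 4.4 and 5.1, all $G_l$ are spread, and they are balanced for $l\ge2$.

For standard Gaussians with correlation $\rho$, let $A(\rho)=\mathbb E|XX'|=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$, and set
$$H(\rho)=\frac12+\frac{1-A(\rho)}{2(1-\rho)}.$$
The function $A$ is strictly convex, with $A(\pm1)=1$ and $A'(1)=1$. Hence $H$ is continuous and strictly increasing on $[-1,1)$, with values in $[1/2,1]$. Let $\rho_S(t)$ and $\rho_{S'}(t)$ be the correlations of $\Gamma_t$ within the two blocks. Applying (5) and (8) to a pair in each block gives
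$$\frac{Q^+}Q=\frac{I_S}{I_{S'}},\qquad I_S=\frac1{2g}\int_0^\infty\frac{f(t)H(\rho_S(t))}{1+2t\alpha}dt,\qquad I_{S'}=\frac1{2g}\int_0^\infty\frac{f(t)H(\rho_{S'}(t))}{1+2t\beta}dt.$$
In particular, $Q^+\ge c_3Q$ always, for an absolute constant $c_3\in(0,1)$.

*The long block.* Suppose that $G$ is balanced and $Q\ge8B^2$. Let $s_S$ and $s_{S'}$ be the common values of $s_i$ on the two blocks. Then
$$s_S^2\ge\frac\alpha2+\frac\xi{2k},\qquad s_{S'}^2\le\beta+\frac{2k\xi}{N^2}\le\Big(\frac2Q+\frac{4k^2}{N^2}\Big)s_S^2.$$
For large $N$ this gives $s_S\ge B\bar s$, so $\rho_S(0)\ge c_1$. The off-diagonal entries on $S$ equal $\xi m/(kN)-\alpha/k$, and also $s_S^2-\alpha$. Hence $\xi m/(kN)\ge c_1s_S^2$ and $\alpha\le s_S^2$. For $t\le1$ and $k\ge12/c_1$, it follows that $\rho_S(t)\ge c_1/3-1/k\ge c_1/4$.

For every $t$, exchangeability gives $\rho_S(t)\ge-1/(k-1)$. Also $\int f(t)\min(1,2t\alpha)\,dt\le C\sqrt\alpha\le C/\sqrt k$. Therefore
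$$I_S\ge H\Big(\frac{-1}{k-1}\Big)+c\big(H(c_1/4)-H(0)\big)-\frac C{\sqrt k}.$$
Fix $k$ so large that $I_S\ge H(0)+2c_4$ for an absolute constant $c_4>0$.

*The short block.* The ratio of $\xi/(1+2t\xi)$ to $\beta/(1+2t\beta)$ is at most $\max(1,\xi/\beta)\le1/\beta$. Thus $\rho_{S'}(t)\le4k/(N^2\beta)$ for all $t$. For a large constant $C_3$, the condition $\beta\ge C_3/N^2$ therefore implies $I_{S'}\le H(0)+c_4$.

If instead $\beta<C_3/N^2$, we use $\tau_0\le\operatorname{tail}(G)\le(k-1)\alpha+(m-1)\beta$. This forces $\alpha\ge c$, and so $Q\ge c_5N^2$ for an absolute constant $c_5>0$.

*Conclusion.* Take $\kappa^2=8B^2/c_3^2$, so that $Q_2\ge8B^2$. From layer 2 on, $Q$ grows by a factor $1+c$ whenever $8B^2\le Q<c_5N^2$, and $Q^+\ge c_3Q$ at every step. Thus $Q_l\ge c_3c_5N^2$ for all $l\ge C\log N$.

The eigenvalue $\beta$, of multiplicity $N-k-1$, is then at most $C/N^2$. The other $k$ eigenvalues sum to $1-O(1/N)$. The lower bound $\lambda_{\min}\ge c/N^2$ follows from part (i). $\square$

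## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.3

The events that define accuracy are unions of two half-spaces in $\sigma(u)$ or intersections of two half-spaces in $u$. They form a class of VC dimension $O(N)$, so (T1) gives the first claim.

Let $G$ be spread. Three independent indices with law $(\lambda_k)$ are distinct with probability at least $(1-\lambda_1)(1-\lambda_1-\lambda_2)\ge\tau_0^2$. Hence
$$\det(I+2tG)\ge8t^3\sum_{i<j<k}\lambda_i\lambda_j\lambda_k\ge\tau_0^2t^3.$$
This bounds $f$ and $g$. It also gives $\mathbb E\|h\|^{-11/4}\le C\int t^{3/8}f(t)\,dt\le C$.

By Hölder's inequality,
$$\hat{\mathbb E}u_i^2\le\big(\hat{\mathbb E}\|h\|^{-5/2}\big)^{4/5}\big(\hat{\mathbb E}h_i^{10}\big)^{1/5}.$$
By (T2) with $p=1.1$, the first factor is at most $C$ except with probability $Cn^{-1/10}$. By a fourth-moment bound, the second is at most $Cs_i^2$ except with probability $C/n^2$. A union bound over the $N\le n$ indices gives the first condition of tameness and fixes $C_0$.

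Next let $Z=(y_i-y_j)^2\le(h_i-h_j)^2/\|h\|^2$. Hölder's inequality gives
$$\mathbb EZ^{1.1}\le\big(\mathbb E\|h\|^{-11/4}\big)^{4/5}\big(\mathbb E|h_i-h_j|^{11}\big)^{1/5}\le Cd_{ij}^{2.2}.$$
By (T2),
$$\mathbb E|d_{ij}(\hat G)-d_{ij}(\bar G)|\le\big(\mathbb E|\hat{\mathbb E}Z-\mathbb EZ|\big)^{1/2}\le Cn^{-1/22}d_{ij}.$$
Averaging over $i,j$ and applying Markov's inequality gives the second condition. At infinite width, all these bounds hold surely. $\square$

### B.2 Proof of Lemma 4.4

We first show that an accurate layer satisfies, for all $a\perp\mathbf 1$ and $t_0,z\ge0$,
$$a^T\hat Ga\ge\int_0^{t_0}f(t)\,\mathbb E_t\min\{\langle a,\sigma(h)\rangle^2,z\}\,dt-\varepsilon t_0z. \tag{12}$$
Integrating tail probabilities gives $a^T\hat Ga\ge\mathbb E\min\{\langle a,\sigma(u)\rangle^2,t_0z\}-\varepsilon t_0z$. The minimum is at least
$$\min\{\|h\|^{-2},t_0\}\cdot\min\{\langle a,\sigma(h)\rangle^2,z\}.$$
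The first factor is at least $\int_0^{t_0}e^{-t\|h\|^2}dt$, which proves (12).

Take $z=a^TGa$. Since $\sigma(h)-\sigma(-h)=h$, one of $|\langle a,\sigma(\pm h)\rangle|$ is at least $|\langle a,h\rangle|/2$. By symmetry,
$$\mathbb E_t\min\{\langle a,\sigma(h)\rangle^2,z\}\ge\tfrac18\mathbb E_t\min\{\langle a,h\rangle^2,4z\}\ge\tfrac1{16}a^T\Gamma_ta.$$
Let $t_0=1/(128\tau_0)\ge1$ and $U=\int_0^{t_0}f(t)\Gamma_t\,dt$. Then $U\succeq G\int_0^1e^{-3t}dt\succeq G/4$. For $\varepsilon\le\tau_0$, (12) gives
$$\hat G\succeq U/16-G/128\succeq U/32\succeq G/128.$$

The ordered eigenvalues of $U$ are $\int_0^{t_0}f(t)\lambda_k/(1+2t\lambda_k)\,dt$. Suppose that $\operatorname{tail}(G)\le1/t_0$. For $t\le t_0$ and $k\ge3$, we have $f(t)\ge e^{-1}/(1+2t)$ and $1+2t\lambda_k\le3$. Thus
$$\lambda_k(U)\ge\lambda_k\frac{\log(1+2t_0)}{6e}\ge64\lambda_k$$
once $\tau_0$ is small enough. This fixes $\tau_0$ and shows that the tail doubles. $\square$

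### B.3 Proof of Corollary 4.2

Let $G=G_0$ and $t\le1$. Each $2\times2$ principal submatrix of $G$ dominates $\Delta$ times its diagonal. Since $G/3\preceq\Gamma_t\preceq G$, the correlation matrix $R_t$ of $\Gamma_t$ has off-diagonal entries at most $1-\Delta/3$ in absolute value.

For $r\ge r_0=3\log(2N)/\Delta$, Gershgorin's theorem gives $R_t^{\circ r}\succeq I/2$. Keeping only these terms of the Hermite expansion,
$$\mathbb E_t[\sigma(h)\sigma(h)^T]\succeq\frac16\min_is_i^2\sum_{r\ge r_0}\mu_r^2\,I\succeq c\,r_0^{-3/2}\min_is_i^2\,I.$$
By (5), $\lambda_{\min}(\bar G)\ge2\lambda_*$. By (T4), $\lambda_{\min}(G_1)\ge\lambda_*$ with probability at least $1-\delta$. Now apply Theorem 4.1 starting from $G_1$. $\square$

## C Missing Proof from Section 5

**Proof of Lemma 5.1.** Consider one accurate and tame layer applied to a spread $G$. Write $y_i=\sigma(u_i)-m$, where $m=\frac1N\sum_j\sigma(u_j)=\|u\|_1/(2N)$. By tameness, the $L^2(\hat{\mathbb P})$ norms of $\sigma(u_i)$ and $m$ are at most $Cs_i$ and $C\bar s$. Lemma 4.4 gives $1/128\le\operatorname{tr}\hat G\le1$, and we obtain
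$$cs_i\le s_i^+\le C(s_i+\bar s),\qquad c\bar s\le\bar s^+\le C\bar s. \tag{13}$$

The variable $\|h\|_1$ has mean $\sqrt{2/\pi}\,N\bar s$ and second moment at most $(N\bar s)^2$. By the Paley–Zygmund inequality, it exceeds $N\bar s/3$ with probability at least $1/7$. Also $\mathbb P(\|h\|>4)\le1/16$. By the symmetry $h\mapsto-h$, the event
$$\{\|h\|_1>N\bar s/3,\ \|h\|\le4,\ h_i\le0\}$$
has probability at least $1/25$. On this event $|y_i|=m>\bar s/24$. Accuracy with $a=Pe_i$ gives $s_i^+\ge c\bar s\ge c\bar s^+$, which is the required bound on the norms.

Now suppose that $s_i^+,s_j^+\ge b\bar s^+$, with $b$ larger than a suitable constant. By (13), $s_i,s_j\ge cb\bar s$, and $s_i^+,s_j^+$ are within constant factors of $s_i,s_j$. Since $\hat G_{ij}\ge\hat{\mathbb E}[\sigma(u_i)\sigma(u_j)]-C\bar s(s_i+s_j)$,
$$\rho_{ij}^+\ge c\,\frac{\hat{\mathbb E}[\sigma(u_i)\sigma(u_j)]}{s_is_j}-\frac Cb\ge-\frac Cb. \tag{14}$$
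If in addition $\rho_{ij}\ge-1/2$, then $\mathbb P(h_i\ge s_i,h_j\ge s_j)\ge p_0$ for an absolute constant $p_0>0$. Markov's inequality gives $\mathbb P(\|h\|^2>2/p_0)\le p_0/2$. By accuracy, $\hat{\mathbb P}(u_i\ge cs_i,u_j\ge cs_j)\ge p_0/4$. In this case (14) improves to
$$\rho_{ij}^+\ge c-C/b. \tag{15}$$

Finally, take two samples whose norms after two layers are at least $B$ times the average. After one layer, their norms were at least $cB$ times the average. By (14), their correlation at that point was at least $-1/2$ if $B$ is large. Then (15) applies to the second layer. This gives a constant $c_1$ independent of $B$, and we may enlarge $B$ so that $B\ge8/c_1$. $\square$

## D Missing Proofs from Section 6

### D.1 Proof of Lemma 6.2

Fix $t\le t_0$. Write $h\sim\mathcal N(0,\Gamma_t)$ as $h=h^0+M^{1/2}\xi$, where $h^0\sim\mathcal N(0,\Gamma_t-M)$ and $\xi$ is an independent standard Gaussian vector. Let
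$$Z=\langle a,\sigma(h)\rangle,\qquad V_t=\mathbb E\operatorname{Var}(Z\mid h^0),\qquad z=v/\sqrt\varepsilon\ge32v.$$

Condition on $h^0$. Then $Z$ is a $\sqrt v$-Lipschitz function of $\xi$, so (T3) applies. Let $\bar Z$ be its conditional mean.

- If $|\bar Z|\ge\sqrt z/2$, Chebyshev's inequality gives $|Z|\ge\sqrt z/4$ with probability at least $1/2$. So $\mathbb E\min(Z^2,z)\ge z/32\ge\operatorname{Var}Z$.
- Otherwise, $Z^2\le16(Z-\bar Z)^4/z$ on the event $Z^2>z$. So $\mathbb E\min(Z^2,z)\ge\operatorname{Var}Z-Cv^2/z$.

Averaging over $h^0$ and substituting into (12) proves the main inequality.

For (i), project $Z$ onto the linear functions of $\xi$. Gaussian integration by parts gives
$$\operatorname{Var}(Z\mid h^0)\ge(a\circ q)^TM(a\circ q),\qquad q_i=\mathbb P(h_i>0\mid h^0).$$
The quantity $\mathbb Eq_i^2$ is the probability that two Gaussians with correlation $1-M_{ii}/(\Gamma_t)_{ii}$ are both positive. When this correlation is at least $1-\eta^2$,
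$$\mathbb Eq_i^2\ge\frac12-\frac{\arccos(1-\eta^2)}{2\pi}\ge\frac{1-\eta}2.$$

For (ii), the independence of $h^0$ and $\xi$ gives $V_t\ge\operatorname{Var}(\mathbb E[Z\mid\xi])$. The right side is the covariance of two copies of $Z$ that share $\xi$ and have independent $h^0$. The corresponding copies of $h$ have cross-covariance $M$. With $\tilde s_i=\sqrt{(\Gamma_t)_{ii}}$, this covariance equals
$$\sum_{r\ge1}\mu_r^2\sum_{i,j}a_ia_j\tilde s_i\tilde s_j\Big(\frac{M_{ij}}{\tilde s_i\tilde s_j}\Big)^r.$$
The term for each $r$ is nonnegative, and the term $r=2$ is the claimed bound. $\square$

### D.2 Proof of Lemma 6.3

For $k\le N-1$, let $\tilde p_k=\operatorname{Var}(h_k\mid h_1,\dots,h_{k-1})$ under $\mathcal N(0,\Gamma_T)$. For $k\ge2$ we have $\tilde p_k\le p_k$, because $\Gamma_T\preceq G$ and the constraint $a\perp\mathbf 1$ has been dropped. The product of the $\tilde p_k$ is a principal minor of $\Gamma_T$ of order $N-1$, so
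$$\prod_{k=1}^{N-1}\tilde p_k=\frac{\det_\perp\Gamma_T}N=\frac{f(T)^2\det_\perp G}N.$$
Together with (10), this gives
$$\prod_{k=2}^{N-1}\frac{p_k}{\tilde p_k}=\frac{N^2\tilde p_1}{f(T)^2p_N}\le\frac{N^2e^{2T}}{\lambda_{\min}}.$$
All factors are at least 1. Hence at most $(2\log N+2T+\eta^2N/2)/\eta\le\eta N-1$ indices satisfy $\tilde p_k<(1-\eta)p_k$. Discard these and $k=N$, and fix a remaining $k$.

Put $v=\min(\tilde p_k,\Lambda)$. Scaling down the $k$th column of the Cholesky factor of $\Gamma_T$ gives a vector $b$ with
$$bb^T\preceq\Gamma_T,\qquad b_k^2=v,\qquad b_j=0\ \text{ for }j<k.$$
Let $a$ be admissible in the definition of $p_k$, and take $M=bb^T$. Then $(a\circ q)^TM(a\circ q)=q_k^2v$. By (11) and Lemma 6.2(i) with $t_0=T$,
$$a^T\hat Ga\ge(1-\eta)^2gv-CT\sqrt\varepsilon\,v\ge(1-3\eta)gv$$
for small $\varepsilon$. Thus
$$p_k(\hat G)\ge(1-4\eta)g\min(p_k,\Lambda)\ge e^{-2\gamma}g\min(p_k,\Lambda).$$
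Theorem 5.2 gives $\theta D(\hat G)^2\le e^{-3\gamma}g\Lambda$. Dividing the two bounds proves the lemma. $\square$

### D.3 Proof of Lemma 6.4

We first pass from pivots to eigenvalues. Let
$$S=\{k\ge2:\ \varphi_k\le\gamma,\ s_k\le\bar s/\zeta\},$$
so that $|S|\ge N-1-2\zeta N$. Let $G'$ be the compression of $G$ to the sum-zero vectors supported on $S$. Removing samples can only increase pivots. So (10), applied within $S$, gives $\det G'\ge(\Lambda/e)^{|S|-1}/N$. Also $\operatorname{tr}G'\le N\bar s^2/\zeta^2\le N\Lambda/(\theta\zeta^2)$.

Suppose that $j$ eigenvalues of $G'$ lie below $\theta_1\Lambda$, where $\theta_1<1$. Using $\log x\le x$ for the others,
$$-2N\le\log\det(G'/\Lambda)\le-j\log(1/\theta_1)+\frac N{\theta\zeta^2}.$$
For a small absolute constant $\theta_1$, this forces $j\le\zeta N$. By interlacing, $G\succeq\theta_1\Lambda\Pi$ for an orthogonal projection $\Pi$ of rank at least $N-4\zeta N$.

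Let $\lambda=\min(\lambda_{\min},\theta'D^2)$. We show that every unit vector $a\perp\mathbf 1$ satisfies
$$a^T\hat Ga\ge e^{-2\gamma}g\lambda. \tag{16}$$
Combined with Theorem 5.2, this gives $\psi^+\le(\psi-\gamma)_+$.

*Case 1: $\|a\|_1^2\le\gamma N/4$.* Since $\lambda\le\Lambda$, (11) shows that $M=(1-\eta)\lambda P$ satisfies $M\preceq\Gamma_T$ and $M_{ii}\le\eta^2(\Gamma_T)_{ii}$. For $q\in[0,1]^N$,
$$\|a\circ q\|^2-\gamma/4\le(a\circ q)^TP(a\circ q)\le1.$$
Lemma 6.2(i), with $t_0=T$ and $v=\lambda$, yields
$$a^T\hat Ga\ge(1-\eta)^2\big(1-\eta-\gamma/2\big)g\lambda-CT\sqrt\varepsilon\,\lambda\ge(1-\gamma)g\lambda$$
for small $\varepsilon$. This implies (16).

*Case 2: $\|a\|_1^2>\gamma N/4$.* Apply Lemma 6.2(ii) with $t_0=1$, $v=\theta_1\Lambda/3$ and $M=v\Pi\preceq\Gamma_1$. We have
$$\tilde a^T(\Pi\circ\Pi)\tilde a=\|\Pi\operatorname{diag}(\tilde a)\Pi\|_F^2.$$
The matrix $\Pi\operatorname{diag}(\tilde a)\Pi$ differs from $\operatorname{diag}(\tilde a)$ by a matrix of rank at most $8\zeta N$. By the Eckart–Young theorem [3], its squared Frobenius norm is at least the sum of the $\tilde a_i^2$ with the largest $\lfloor8\zeta N\rfloor$ terms omitted.

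Omit also the indices with $s_i>\bar s/\zeta$. Let $E$ be the set of all omitted indices, so that $|E|\le9\zeta N=\gamma N/16$. From
$$\tfrac12\sqrt{\gamma N}<\|a\|_1\le\sqrt{|E|}+\sqrt N\,\|a_{E^c}\|$$
we get $\|a_{E^c}\|^2\ge\gamma/16$. As $(\Gamma_t)_{ii}\le s_i^2$, it follows that for $t\le1$,
$$V_t\ge\frac{v^2}{4\pi}\cdot\frac{\zeta^2}{\bar s^2}\cdot\frac\gamma{16}\ge c_6D^2,$$
where $c_6>0$ depends only on $\gamma,\zeta,\theta,\theta_1$. Since $\int_0^1f\ge1/2$, we obtain $a^T\hat Ga\ge c_6D^2/4$ for small $\varepsilon$.

Finally, choose $\theta'\le\theta$ so that $g\theta'\le c_6/4$ for all spread $G$. Then $a^T\hat Ga\ge g\theta'D^2\ge g\lambda$, which proves (16). $\square$
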